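# The Redundancy–Delay Law of Sequential Independent Component Analysis over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) seeks an invertible representation of the data whose components are independent. In sequential ICA the data is a stochastic process, and the representation must be both produced and inverted as the process unfolds. Over a finite alphabet this is generally impossible without delay, whereas the isomorphism theory of Markov chains makes it possible with unlimited delay. In this work we determine what happens in between.

We consider lossless transformations, with delay $D$, of a Markov source into a nearly memoryless process of the same entropy. Suppose that the self-informations of the source and of the memoryless target share exactly their first $k$ cumulants. We prove that the minimal redundancy per symbol is
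$$D^{-2-(k-1)2^k+o(1)}.$$
The possible exponents are therefore $2,6,18,50,\dots$, and the decay is faster than every power exactly when all the Rényi entropies agree. In the generic case $k=1$ we also find the exact constant.

## 1 Introduction

Generalized ICA over finite alphabets goes back to Barlow et al. (1989). It asks for an invertible recoding of a random vector that leaves as little dependence as possible among its components. Painsky (2016, Chapter 6), following Painsky et al. (2013), posed a sequential version: turn a given process, symbol by symbol, into a memoryless process from which it can be recovered.

He observed that even an asymmetric binary Markov chain admits no such binary representation. He then studied two relaxations, one which loses information and one which increases the entropy of the output. In both, each source symbol is handled at the instant it arrives.

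Here we keep the information and the entropy rate, and allow the decoder to lag by $D$ symbols. We ask how much dependence must remain.

The answer is governed by the *backlog*, the information that has been read but not yet emitted. Given the output, the backlog has conditional cumulants, and the delay confines each of them to a limited range. A mismatch between source and target at order $k+1$ can be absorbed by letting the $k$th cumulant perform a random walk. Confining a walk with steps of size $\epsilon$ takes a drift of size $\epsilon^2$. This drift acts as a new mismatch, one order lower, so the error is squared at every order. We show that this cascade can be carried out, and that no transformation does better.

In Section 2 we review previous work, and in Section 3 we state the main theorem. Section 4 proves the lower bounds and Section 5 attains them. In Section 6 we optimize the output distribution and treat the binary case.

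## 2 Previous Work

Two lines of work are closest to ours. The first is the isomorphism theory of stationary processes. A mixing Markov chain is isomorphic to any memoryless process of the same entropy (Friedman and Ornstein, 1970), even by a finitary code (Keane and Smorodinsky, 1979). Isomorphisms with bounded delay are called regular. Fellgett and Parry (1975) showed that they preserve the information variance, and Tuncel (1981) showed that they preserve the entire function $\lambda(u)$ defined below. Harvey and Peres (2011) related the information variance to the moments of finitary codes. These results concern exact representations. Our lower bounds are a quantitative form of Tuncel's invariant, and our upper bounds show that no other invariant affects the exponent.

The second line concerns delay in coding. For variable-rate compression, the redundancy can decay exponentially with the delay (Shayevitz et al., 2014). Inverse-square laws are known in buffer control (Tse et al., 1993; Berry and Gallager, 2002). The ratio of information variances governs the approximate conversion of one long block into another (Kumagai and Hayashi, 2017). At zero delay, Painsky's lossless relaxation is the minimum-entropy coupling problem; see Compton (2025). To our knowledge, the rate of decay in sequential ICA was not known, even for a binary chain.

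Our construction uses the interval algorithm of Han and Hoshi (1997) and the extraction of randomness from equiprobable strings (Elias, 1972). Its hidden carry variable resembles a catalyst in the sense of Jonathan and Plenio (1999).

## 3 Notation and Problem Formulation

Logarithms are natural, $X^n=(X_1,\dots,X_n)$, and KL is the Kullback–Leibler divergence. The source $X$ is a stationary, irreducible and aperiodic Markov chain on a finite alphabet $\mathcal A$, with transition matrix $P$. Its self-information is $I_n=-\log P(X^n)$.

Let $\lambda(u)$ be the Perron eigenvalue of the matrix $(P(a,b)^{1-u})$, and let $\rho_a(u)$ be a right eigenvector with $\rho_a(0)=1$. Both are analytic near $u=0$, and
$$\mathbb E\big[e^{u(I_{n+1}-I_n)}\rho_{X_{n+1}}(u)\mid X^n\big]=\lambda(u)\rho_{X_n}(u).\tag{1}$$
For a distribution $Q$ on a finite output alphabet $\mathcal B$, put
$$\Lambda_X(u)=\log\lambda(u),\qquad \Lambda_Q(u)=\log\sum_yQ(y)^{1-u}.$$
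The $p$th derivatives at zero are the cumulants $\kappa_p(X)$ and $\kappa_p(Q)$. Thus $\kappa_1(X)=h$ is the entropy rate and $\kappa_1(Q)=H(Q)$. We write $\kappa_2=\sigma^2$ and assume $\sigma_X>0$. We write $\bar\Lambda$ for $\Lambda$ without its linear term. By the first-order term of (1), $I_n-nh$ is within a constant of a martingale with bounded increments.

A *sequential transformation* is a sequence of maps $Y_n=g_n(X^n)\in\mathcal B$. Its *lag* $\Delta_n$ is the least $t$ such that the observed value of $Y^n$ determines $X^{n-t}$. It has *delay $D$* if
$$P(\Delta_n>t)\le e^{-\sqrt t}\quad\text{for all } n \text{ and all } t\ge D,$$
and *strict delay $D$* if $\Delta_n\le D$ always. In either case, almost surely every symbol is recovered without error. The small allowance in the first definition lets us treat output alphabets that are no larger than $\mathcal A$.

The *redundancy* with respect to $Q$ is
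$$R=\limsup_{n\to\infty}\frac1n\mathrm{KL}(P_{Y^n}\|Q^n).$$
If every $Y_i$ has marginal $Q$, this is the total correlation per symbol, the usual objective of generalized ICA. Let $R(D,Q)$ be its infimum over all transformations with delay $D$.

For $H(Q)=h$, let $k(Q)$ be the supremum of the integers $k$ such that $\kappa_p(X)=\kappa_p(Q)$ for all $p\le k$. Since $\Lambda(u)/u$ is the Rényi entropy of order $1-u$, $k(Q)$ is the order of vanishing at $1$ of the difference between the two Rényi entropy curves. Finally, put
$$e_k=2+(k-1)2^k.$$

**Theorem 1.** *Let $Q$ be positive and non-uniform, with $H(Q)=h$, and let $k=k(Q)$. As $D\to\infty$:*

*(a) If $k<\infty$, then $cD^{-e_k}\le R(D,Q)\le D^{-e_k+o(1)}$ for some $c>0$.*

*(b) If $k=1$, then*
$$R(D,Q)\sim\frac{\pi^2(\sigma_X-\sigma_Q)^4}{2\sigma_Q^2h^2D^2}.$$

*(c) If $k=\infty$, then $R(D,Q)$ decays faster than every power of $D$.*

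*If $|\mathcal B|>|\mathcal A|$, the same statements hold for strict delay.*

## 4 Lower Bounds on the Redundancy

### 4.1 The Backlog

Fix any $Q$ and any transformation with delay $D$ and redundancy $R$. Constants $C$ do not depend on $Q$, $D$, the time or the transformation. A random variable has *size* $a$ if each of its $L^q$ norms, $q<\infty$, is at most $C_qa$. We write $\mathbb E_n$ for expectation given $Y^n$, and consider $n\ge D$.

Let $J_n=-\log P(Y^n)$ and define the backlog $B_n=I_n-J_n$. Since $Y^n$ is a function of $X^n$ and determines $X^{n-\Delta_n}$,
$$0\le B_n\le I_n-I_{n-\Delta_n}.$$
The event $\Delta_n\le D$ is determined by $Y^n$. On this event, $B_n$ differs from $I_n-I_{n-D}$ by a function of $Y^n$. Off it, $B_n\le C\Delta_n$, and $\Delta_n1\{\Delta_n>D\}$ has size $1$. Therefore $B_n-\mathbb E_nB_n$ has size $\sqrt D$. Also, $H(Y^n)/n\to h$.

Define the power series
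$$m_n(u)=\log\mathbb E_n\big[e^{uB_n}\rho_{X_n}(u)\big]=b_nu+\sum_{p\ge2}m_{n,p}u^p.$$
Centering $B_n$ and expanding the logarithm gives
$$m_{n,p}\text{ has size }D^{p/2},\qquad \operatorname{dist}(b_n,[0,hD])\text{ has size }\sqrt D.\tag{2}$$
By (1), $\exp(uJ_n+m_n(u)-n\Lambda_X(u))$ is a martingale in the filtration of $Y$.

Cut time into blocks of length $K\ge D$, and write $\partial$ for the increment over the block that starts at time $n$. Put $S=\partial J+\partial b-Kh$. This variable has size $\sqrt K$, because $J_n+b_n-I_n$ has size $\sqrt D$. The martingale identity reads
$$\mathbb E_n\exp\Big(uS+\sum_{p\ge2}u^p\,\partial m_p\Big)=\exp\big(K\bar\Lambda_X(u)\big).\tag{3}$$

We write $\langle\cdot\rangle$ for the expectation averaged over the first $N$ blocks, and omit terms that vanish as $N\to\infty$. In particular, $\langle\partial V\rangle=0$ whenever $\mathbb EV_n$ is bounded in $n$.

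We now compare $Y$ with a memoryless process. Let $\nu_i$ be the law of $Y_i$ given $Y^{i-1}$. Couple $Y_i$ maximally to a symbol $\tilde Y_i$ with conditional law $Q$, using independent randomness whose past we include in $\mathbb E_n$. The $\tilde Y_i$ are i.i.d. With sums over the block, set
$$\tilde S=\sum_i\big(-\log Q(\tilde Y_i)-H(Q)\big),\qquad U=\sum_i\big(H(\nu_i)-h\big).$$
Let $Z$ be the martingale part of $\sum_i(\log Q(\tilde Y_i)-\log\nu_i(Y_i))$. Then $\tilde S$ has size $\sqrt K$ and is independent of the past, and
$$\partial b=S-\tilde S-U-Z,\qquad \mathbb E_n\partial b=-\mathbb E_nU.\tag{4}$$

Let $d_i^2=\sum_y(\sqrt{\nu_i(y)}-\sqrt{Q(y)})^2\le\mathrm{KL}(\nu_i\|Q)$. Since $x^2\log x$ is Lipschitz on $[0,1]$, we have $|H(\nu_i)-H(Q)|\le Cd_i$. The conditional second moment of $\log Q(\tilde Y_i)-\log\nu_i(Y_i)$ is at most
$$\sum_y\min(\nu_i,Q)\log^2\frac{\nu_i}{Q}+2\sum_y|\nu_i-Q|\log^2\max(\nu_i,Q)\le Cd_i.$$
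By the chain rule, the time average of $\mathbb E\,\mathrm{KL}(\nu_i\|Q)$ is at most $R$, and that of $\mathbb EH(\nu_i)$ is $h$. Hence
$$|H(Q)-h|\le C\sqrt R,\qquad\langle U^2\rangle\le CK^2R,\qquad\langle Z^2\rangle\le CK\sqrt R.\tag{5}$$

### 4.2 A Bound for Every Cumulant

**Theorem 2.** *For every $p\ge2$ there is a constant $C$, depending only on $p$, the source and $|\mathcal B|$, such that*
$$|\kappa_p(X)-\kappa_p(Q)|\le C\,D^{p/2-1}(D^2R)^{2^{-p}}.$$

**Proof.** The left side is bounded, so assume $D^2R\le1$. Take $K=D$ and set
$$g=\tilde S/\sqrt D,\qquad\omega_1=(S-\tilde S)/\sqrt D,\qquad\omega_p=\partial m_p/D^{p/2}\quad(p\ge2).$$
All these variables have size $1$. Let $\epsilon_p^2=\sum_{i\le p}\langle\omega_i^2\rangle$.

We first bound $\epsilon_1$. From $\langle\partial(b^2)\rangle=0$, together with (2), (4) and (5),
$$\langle(\partial b)^2\rangle=2\langle b_nU\rangle\le CD^2\sqrt R.$$
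Using (4) and (5) again, $\epsilon_1^2\le CD\sqrt R$.

Now substitute $u=x/\sqrt D$ in (3), and subtract $\mathbb E_ne^{xg}=\exp(D\bar\Lambda_Q(u))$. The coefficient of $x^p$ gives
$$\mathbb E_n\Big[\omega_p+\sum_{i<p}\omega_i\Pi_{p,i}\Big]=c_p.\tag{6}$$
Here each $\Pi_{p,i}$ is a fixed polynomial in $g,\omega_1,\dots,\omega_{p-1}$, so it has size $1$. The number $c_p$ is the coefficient of $x^p$ in $\exp(D\bar\Lambda_X(u))-\exp(D\bar\Lambda_Q(u))$.

For $p\ge2$ we have $\langle\omega_p\rangle=0$. Averaging (6) and applying the Cauchy–Schwarz inequality gives $|c_p|\le C\epsilon_{p-1}$. Next, $\langle\partial(m_p^2)\rangle=0$. Multiplying (6) by $m_{n,p}/D^{p/2}$, which has size $1$, gives
$$\langle\omega_p^2\rangle=-2\big\langle\omega_p\,m_{n,p}/D^{p/2}\big\rangle\le C(|c_p|+\epsilon_{p-1})\le C\epsilon_{p-1}.$$
Thus $\epsilon_p\le C\epsilon_{p-1}^{1/2}$, and by induction $|c_p|\le C(D^2R)^{2^{-p}}$.

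Finally, the two exponentials have bounded coefficients, and the coefficients of their logarithms are polynomials in these. Hence $D^{1-p/2}|\kappa_p(X)-\kappa_p(Q)|\le C\max_{2\le i\le p}|c_i|$. ∎

Taking $p=k+1$ proves the lower bound in Theorem 1(a).

### 4.3 The Exact Constant

**Theorem 3.** *Let $Q$ be as in Theorem 1, with $s=|\sigma_X-\sigma_Q|>0$. Then $\liminf_{D\to\infty} D^2R(D,Q)\ge\pi^2s^4/(2\sigma_Q^2h^2)$.*

**Proof.** We may assume $R=O(D^{-2})$. Take $K=\lfloor D^{3/2}\rfloor$ and fix $h'>h$. Let $\psi$ be a convex function on $\mathbb R$, with three bounded derivatives, which equals $-\log\cos(\pi(x-h/2)/h')$ in a neighborhood of $[0,h]$. There $\psi''-\psi'^2=(\pi/h')^2$. Below, $\psi$ and its derivatives are evaluated at $b_n/D$.

Put $y=(S-\tilde S)/D$ and $y'=-(U+Z)/D$. By (4) and Taylor's formula,
$$\partial\psi=\psi'\cdot(y+y')+\tfrac12\psi''y^2+O(|y|^3+|yy'|+y'^2).$$
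By (5), the average of the error term is $o(K/D^2)$.

The coefficient of $u^2$ in (3) gives $\mathbb E_nS^2=K\sigma_X^2-2\mathbb E_n\partial m_2$. So $\mathbb E_nS^2/K\to\sigma_X^2$ in $L^1$, uniformly in $n$. By the triangle inequality,
$$\mathbb E_n(S-\tilde S)^2\ge\big(\sqrt{\mathbb E_nS^2}-\sigma_Q\sqrt K\big)^2.$$
Since $\psi''\ge0$ and $\langle\partial\psi\rangle=0$, we obtain
$$\frac{\langle\psi'U\rangle}{KD}\ge\frac{s^2\langle\psi''\rangle-o(1)}{2D^2}.\tag{7}$$

For any law $\nu$ we have $H(\nu)=\mathbb E_\nu[-\log Q]-\mathrm{KL}(\nu\|Q)$. The variational formula for KL therefore gives
$$t\,(H(\nu)-h)\le(1-t)\mathrm{KL}(\nu\|Q)+\bar\Lambda_Q(t).$$
Apply this to each $\nu_i$ in the block, with $t=s^2\psi'/(\sigma_Q^2D)$. Since $\bar\Lambda_Q(t)=\sigma_Q^2t^2/2+O(|t|^3)$, inequality (7) yields
$$D^2R\ge\frac{s^4}{2\sigma_Q^2}\langle\psi''-\psi'^2\rangle-o(1).$$
By (2), the average tends to $(\pi/h')^2$. Now let $h'\downarrow h$. ∎

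## 5 A Transformation that Attains the Bounds

Fix a finite $k$ such that the first $k$ cumulants agree. If $k=1$, assume $s=|\sigma_X-\sigma_Q|>0$. Choose a small $\delta\in(0,1/20)$, then large integers $M$ and $r$, and then an integer $\ell\ge1$. Constants may depend on $Q$ and on these choices. We work with frames of $N$ blocks of length $L$, where
$$L=\Big\lfloor\frac{D}{2\ell+2r+5}\Big\rfloor,\qquad N=D^{e_k+1},\qquad\text{and we put } w=L^{1/2-2\delta}.$$

A quantity is *negligible* if it is $O(D^{-c})$, where $c$ can be made arbitrarily large by the choice of $M$ and $r$. Negligible errors remain negligible when summed over a frame. *Almost always* means outside an event of negligible probability. Two laws are *close* if their total variation distance is negligible. For conditional laws, this refers to the expected distance.

### 5.1 Balanced Processes

A real polynomial $m(u)=bu+\sum_{p=2}^Mm_p(wu)^p$ is *admissible* if $|m_p|\le1$ for all $p$.

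Consider a process of at most $N+r$ blocks $\eta_j$, with self-informations $t_j=-\log P(\eta_j\mid\eta_{<j})$. We call it *balanced* if there are admissible polynomials $m^j(u)=b_ju+\cdots$, determined by $\eta_{\le j}$, such that
$$\mathbb E\big[e^{iut_j+m^j(iu)-m^{j-1}(iu)}\mid\eta_{<j}\big]=\lambda(iu)^L+\text{negligible}\tag{8}$$
uniformly for real $u$ with $|wu|\le L^{-\delta/2}$. We allow an exceptional set of histories of negligible probability, closed under extension.

By (1), the source blocks form a balanced process from any initial state. Indeed, take for $m^j$ the Taylor polynomial of $\log\rho_a(u)$, where $a$ is the last symbol read. In this case $b_j=O(1)$.

**Lemma 1.** *There is an i.i.d. real sequence $F_1,F_2,\dots$ with which every balanced process can be coupled, after a negligible change of its law, so that:*

*(a) $F_{>j}$ is independent of $(F_{\le j},\eta_{\le j})$.*

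*(b) The law of $\eta_j$ given $(\eta_{<j},F_{\le j-r})$ is close to its original law given $\eta_{<j}$.*

*(c) Almost always, $\sum_{i\le j}(F_i-t_i)=b_j-b_0+O(\sqrt L)$.*

**Proof.** *Auxiliary laws.* The Gauss–Hermite quadrature law with $M+1$ nodes has positive weights and the first $M$ moments of a standard normal variable. Perturbing its weights realizes all nearby moment vectors, since a Vandermonde matrix is invertible. Scale by a large constant $c_0$. For every $(m_2,\dots,m_M)\in[-1,1]^{M-1}$, we obtain a uniformly bounded variable $\zeta$ with
$$\log\mathbb Ee^{x\zeta}=\tfrac12c_0^2x^2+\sum_{p=2}^Mm_px^p+O(|x|^{M+1}).$$

Let $F$ be the independent sum of $Lh$, a centered normal variable of variance $L\sigma_X^2-c_0^2w^2$, and $w\zeta$, where $m_2=0$ and $m_p=L\kappa_p(X)/(p!\,w^p)$ for $p\ge3$. In the range of (8), $\mathbb Ee^{iuF}$ differs negligibly from $\lambda(iu)^L$. The $F_j$ are independent copies of $F$.

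For an admissible $m$, let $\mu_m$ be the law of $b+w\zeta+G$. Here $\zeta$ corresponds to the coefficients of $m$, and $G$ is an independent centered normal variable of standard deviation $wL^\delta$, conditioned on $|G|\le L^{1/2-\delta/2}$. The conditioning changes the law negligibly.

*One step.* Fix a non-exceptional history $\eta_{<j}$. Let $\Gamma$ be the law of the pair $(\eta_j,z')$, where $\eta_j$ has its original conditional law and then $z'\sim\mu_{m^j}$. We claim that the law of $t_j+z'$ is close to that of $F+z$, with $z\sim\mu_{m^{j-1}}$ independent of $F$.

Remove the conditioning of $G$. By (8), the two characteristic functions differ negligibly for $|wu|\le L^{-\delta/2}$. Both contain the factor $\exp(-w^2L^{2\delta}u^2/2)$, whose integral outside this range is negligible. The densities therefore differ negligibly in the supremum norm. Since $F+z$ almost always lies in a fixed interval of length $L$, the claim follows.

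*The coupling.* Draw a carry $z_0\sim\mu_{m^0}$. At step $j$, draw $(\eta_j,z_j)$ from $\Gamma$ conditioned on
$$t_j+z_j=F_j+z_{j-1}.\tag{9}$$
If the density of $t_j+z'$ vanishes at this value, draw from $\Gamma$ itself. Property (a) is immediate.

Fix $i\ge0$. For $j\ge i$, let $d_j$ be the expected total variation distance between $\mu_{m^j}$ and the law of $z_j$ given $(\eta_{\le j},F_{\le i})$, counting only non-exceptional histories. Both laws are supported within $O(L^{1/2-\delta/2})$ of $b_j$. Convolution with $F$ contracts their distance by a factor $CL^{-\delta/2}$, because of its normal component.

Hence, for $j>i$, the conditional law of $(\eta_j,z_j)$ is within $CL^{-\delta/2}d_{j-1}$ of $\Gamma$, up to a negligible term. Conditioning further on $\eta_j$ at most doubles the expected distance. So
$$d_j\le 2CL^{-\delta/2}d_{j-1}+\text{negligible}.$$

For $i=0$ we have $d_0=0$. The generated process is therefore close to the original one up to the first exceptional history, so these histories remain negligible. Also, (9) holds almost always, and summing it gives (c). Taking $i=\max(j-r,0)$ gives (b). ∎

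### 5.2 A Nearly Memoryless Balanced Process

**Lemma 2.** *There is a law $\tilde Q$ of $N$ blocks in $\mathcal B^L$ with the following properties.*

*(a) Given the past, each block has i.i.d. symbols, whose law is determined by the types (empirical distributions) of the earlier blocks.*

*(b) The process is balanced, with $b_0=0$, and almost always $|b_j|\le\ell Lh$.*

*(c) Let $\tilde R=\frac1{NL}\mathbb E_{\tilde Q}[-\log Q^{NL}(\eta_{\le N})]-h$. If $k\ge2$, then $\tilde R\le D^{-e_k+C_k\delta}$ for large $D$, where $C_k$ depends only on $k$. If $k=1$, then for any fixed $c'>\pi$ we can have, for large $D$,*
$$\tilde R\le\frac{c'^2s^4}{2\sigma_Q^2W^2},\qquad W=2\ell Lh.$$

**Proof.** For small $\theta$, let $Q_\theta$ be the law proportional to a power of $Q$, with exponent near $1$, that has entropy $h+\theta$. Its cumulants are smooth in $\theta$, and $\mathrm{KL}(Q_\theta\|Q)\sim\theta^2/(2\sigma_Q^2)$.

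*The recursion.* Start from $m^0=0$. Given the current polynomial $m^{j-1}$, with coefficients $b,m_2,\dots,m_M$, choose $\theta=\theta(b)$ and put $\phi(x)=\sum_{p=2}^M\gamma_pm_px^p$. The function $\theta(b)$ and the small gains $\gamma_p$ are specified below. Let
$$A(u)=\frac1w\sum_{p=1}^{M-1}a_p(wu)^p,\qquad a_1>0,$$
solve
$$L\bar\Lambda_{Q_\theta}(A(u))=L\bar\Lambda_X(u)+\phi(wu)\pmod{u^{M+1}}.\tag{10}$$
Draw $\eta_j\sim Q_\theta^L$, put $\bar t_j=t_j-L(h+\theta)$, and set
$$m^j(u)=m^{j-1}(u)-L\theta u-\phi(wu)+(A(u)-u)\,\bar t_j.\tag{11}$$
In coordinates, this is
$$b\mapsto b-L\theta+(a_1-1)\bar t_j,\qquad m_p\mapsto(1-\gamma_p)m_p+a_p\bar t_j/w,$$
with $a_M=0$. Once $|b|>\ell Lh$ or some $|m_p|>1/2$, the history is exceptional. We then freeze the state and use $\theta=0$. Property (a) is clear.

*Solving (10).* Multiply by $w^2/L$ and use the variable $x=wu$. The coefficient of $x^2$ determines $a_1$. For $p\ge2$, the coefficient of $x^{p+1}$ on the left is $\sigma_{Q_\theta}^2a_1a_p$ plus a polynomial in $a_1,\dots,a_{p-1}$. Thus $a_p$ is a bounded Lipschitz function of the given coefficients of orders $2,\dots,p+1$. If the two given series agree, the solution is $A(u)=u$. If both are quadratic, the solution is linear. Consequently,
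$$|a_p-1_{\{p=1\}}|\le C\max_{2\le i\le p+1}\big(|\kappa_i(X)-\kappa_i(Q_\theta)|\,w^{2-i}+\gamma_i\big).\tag{12}$$
Moreover, $|a_p|\le C/w$ for $p\ge2$, provided all the gains are at most $1/w$.

By (11), the left side of (8) equals $\exp(iuLh-\phi(iwu)+L\bar\Lambda_{Q_\theta}(A(iu)))$. The remainder in (10) is $O(L^{4\delta}|wu|^{M+1})$, so (8) holds.

To keep the state admissible, we cut back any coefficient $m_p$ that jumps out of $[-1,1]$. Such a jump requires $|\bar t_j|\ge w^2/C$, which has probability at most $\exp(-L^{1-8\delta}/C)$. The integrand in (8) has modulus at most $\exp(CL^{4\delta})$, so (8) is unaffected.

*The gains.* With $k'=\max(k,2)$, set
$$\gamma_p=w^{2-2k'}L^{5\delta}\quad(p\ge k'),\qquad\gamma_p=\gamma_{p+1}^2L^{5\delta}\quad(2\le p<k').$$
These are nondecreasing in $p$ and at most $w^{1-k'}$. When $k\ge2$ we will have $|\theta|\le\gamma_2$. The bounds on $a_p$ then give $a_p^2\le C\gamma_pL^{-5\delta}$ for all $p\ge2$ and every $k$.

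The variables $\bar t_j$ are conditionally centered and sub-Gaussian, with variance proxy $CL$. By Azuma's inequality, up to the exceptional time each $m_p$ has sub-Gaussian tails with variance proxy
$$C\,\frac{\gamma_pL^{-5\delta}\cdot L}{w^2\gamma_p}=CL^{-\delta}.$$
So almost always no $|m_p|$ exceeds $1/2$. It remains to control $b$.

Write $\theta_j$ for the value used in block $j$. We have $H(\tilde Q)-NLh=\sum_jL\,\mathbb E\theta_j=-\mathbb Eb_N=O(L)$. Therefore
$$\tilde R=\frac{1+o(1)}{2\sigma_Q^2N}\sum_j\mathbb E\theta_j^2+O(1/N).\tag{13}$$

*The case $k\ge2$.* Take $\theta=\gamma_1b/L$, with $\gamma_1=\gamma_2^2L^{\delta-1}$. By (12), $|a_1-1|\le C\gamma_2$. So $b$ has variance proxy $C\gamma_2^2L/\gamma_1=CL^{2-\delta}$, which proves (b). Since $\gamma_2=L^{-(k-1)2^{k-2}+O_k(\delta)}$, we have $\theta^2\le C\gamma_1^2=L^{-e_k+O_k(\delta)}$. This proves (c).

*The case $k=1$.* Choose $c>\pi$ and $\beta\in(0,1/2)$ with $c^2(1+\beta)/(1-2\beta)<c'^2$. Let $f$ be the odd function with
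$$f(x)=\min\{c\tan(cx),L^{1/10}\}\qquad(x\ge0),$$
where the tangent is read as $+\infty$ from its first pole onward. Then $0\le f'\le c^2+f^2$ almost everywhere.

Put $x=b/W$ and take $\theta=s^2f(x)/W$. Since $a_1=\sigma_X/\sigma_Q+o(1)$, a step of $x$ has mean $-\tau f(x)$ and second moment $(1+o(1))\tau$, where $\tau=Ls^2/W^2$. Steps are bounded, and they exceed $L^{-2/5}$ with probability at most $\exp(-L^{1/5}/C)$.

Let $V(x)=\exp(\beta\int_0^xf)$. Then $V'=\beta fV$ and $V''\le\beta(c^2+(1+\beta)f^2)V$. The last bound changes by a factor $1+o(1)$ over a distance $L^{-2/5}$. Longer steps change $V$ by a factor at most $\exp(CL^{1/10})$, so they contribute $o(\tau)V$. By Taylor's formula, the expected increment of $V$ is at most
$$\tfrac12\beta\tau\,V(x)\,\big[(1+\beta)c^2-(1-2\beta)f(x)^2\big].$$

Both $V$ and $f^2$ are nondecreasing in $|x|$. We may therefore replace $V(x)$ in this bound by its value where the bracket vanishes, which is a constant. Now sum up to the exceptional time or $N$, whichever is first.

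First, the final value of $V$ has expectation $O(N)$. Since $\pi/(2c)<1/2$, we have $V(1/2)\ge\exp(L^{1/10}/C)$, which proves (b). Second, since $V\ge0$,
$$\mathbb E\sum f^2\le N\,\frac{(1+\beta)c^2}{1-2\beta}+O(L).$$
Together with (13), this proves (c). ∎

### 5.3 From the Coupling to a Transformation

A frame begins with $\ell+r+1$ preliminary source blocks, which have non-positive indices. The following source blocks are $\xi_1,\xi_2,\dots$. All probabilities are conditional on the source symbol that precedes the frame, if there is one.

We first choose the type $T_j$ of each output block $\eta_j$, and then the block itself. By Lemma 2(a), $\tilde J_j=-\log\tilde Q(\eta_{\le j})$ depends only on $T_{\le j}$.

**Lemma 3.** *The types $T_j$ can be chosen as deterministic functions of $\xi_{\le j+r}$ so that:*

*(a) The law of $T_j$ given $(T_{<j},\xi_{\le j-r})$ is close to its law under $\tilde Q$ given $T_{<j}$.*

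*(b) Almost always, $\big|-\log P(\xi_1,\dots,\xi_j\mid\xi_0)-\tilde J_j\big|\le\ell Lh+O(\sqrt L)$.*

**Proof.** Condition on the preliminary blocks. Apply Lemma 1 to the source and to $\tilde Q$, with the same sequence $F$ and otherwise independent randomness. Given $F_{\le j-r}$, the blocks $\xi_{\le j-r}$ are independent of the whole second process. So (a) follows from Lemma 1(b), and (b) follows from Lemmas 1(c) and 2(b).

We now reverse the first coupling. Generate its variables in the order
$$\xi_1,\dots,\xi_r,\ F_1,\ \xi_{r+1},\ F_2,\ \xi_{r+2},\dots,$$
each from its conditional law given its predecessors. By Lemma 1(b), the joint law changes negligibly if the $\xi_j$ are supplied by the true source. Thus $F_j$, and hence $T_j$, can be generated from $\xi_{\le j+r}$ and external randomness.

To remove the external randomness, let $\chi_j$ record the conditional probability of $\xi_j$ and its last symbol. It takes polynomially many values. Given $\chi_j$ and the past, $\xi_j$ is uniform on a class of strings. Almost always this class has at least $e^{hL/2}$ elements.

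Use the rank of $\xi_{j+r}$ in its class to draw $T_j$ from its conditional law given $(\chi_{\le j+r},T_{<j})$. There are polynomially many types, so rounding changes the law of $(\chi,T)$ negligibly. Given $(\chi_{\le j-r},T_{\le j-2r})$, the ranks in the blocks $\xi_{\le j-r}$ are independent of all the later $\chi$'s and $T$'s. Therefore (a) and (b) are preserved. ∎

Given $(\eta_{<j},T_j)$, list the compatible strings $\xi_{\le j+r}$ in lexicographic order, and stack their conditional probabilities along $[0,1)$. Divide $[0,1)$ into $|T_j|$ equal parts, one for each block of type $T_j$. Let $\eta_j$ be the block whose part contains the left endpoint of the observed string.

**Lemma 4.** *The law of $\eta_{\le N}$ is close to $\tilde Q$. Almost always, $\eta_{\le j}$ determines $\xi_{\le j-r'}$, where $r'=2\ell+r+2$.*

**Proof.** Let $I(j)$ be the self-information of the frame through $\xi_j$, and put $\epsilon=e^{-hL/3}$. Almost always each source block contributes $Lh+o(L)$. So Lemma 3(b) gives, almost always,
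$$e^{-I(j-r)}\le\epsilon^2e^{-\tilde J_j},\qquad e^{-\tilde J_j}\le\epsilon^2e^{-I(j-r')}.\tag{14}$$
The second inequality is asserted only when block $j-r'$ belongs to the frame.

We use two elementary facts.

1. For any laws $p,q$ on a finite set, the $p$-probability of $\{p<\epsilon q\}$ is at most $\epsilon$.
2. Take two partitions of an ordered probability space into intervals. Call a point bad if its first cell has at most $\epsilon$ times the mass of its second cell, but is not contained in it. The bad points have mass at most $2\epsilon$, because each interval has only two ends.

Among the source strings with a fixed value of $T_{\le j}$, the values of $\eta_{\le j}$ define a partition into lexicographic intervals. So do the values of any source prefix.

By fact 1, almost always $P(\eta_{<j},T_j)\ge\epsilon|T_j|e^{-\tilde J_j}$. By (14), the conditional probability of the observed source string is then at most $\epsilon/|T_j|$. Strings this light that cross a division point have total conditional mass at most $\epsilon$. Hence the conditional law of $\eta_j$ is close to uniform on its type.

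Likewise, almost always $P(\eta_{\le j})\ge\epsilon e^{-\tilde J_j}$. By (14) and fact 2, $\eta_{\le j}$ almost always equals a function of $(\xi_{\le j-r},T_{\le j})$. By Lemma 3(a), the law of $T_{j+1}$ given $\eta_{\le j}$ is then close to its law under $\tilde Q$. Summing these two kinds of error over $j$ proves the first assertion.

Consequently, almost always $P(\eta_{\le j})\le2e^{-\tilde J_j}$. Given $\xi_{\le j-r'}$, the sequence $T_{\le j}$ has only polynomially many possible values. So almost always $P(\xi_{\le j-r'},T_{\le j})\ge\epsilon e^{-I(j-r')}$. By (14) and fact 2, the cell of $\eta_{\le j}$ is almost always contained in that of $(\xi_{\le j-r'},T_{\le j})$. ∎

### 5.4 Proof of Theorem 1

The encoder emits $\eta_j$ while it reads $\xi_{j+r+1}$, and emits a fixed symbol before $\eta_1$. We reserve one constant block as an *escape*. The encoder sends it in place of $\eta_j$ if $\eta_j$ is itself the reserved block, or if $\eta_{\le j}$ would fail to determine $\xi_{\le j-r'}$. Otherwise it sends the escape after $\eta_N$. By Lemma 4, an early escape has negligible probability. Until the escape ends, the lag is surely at most $(r'+r+2)L\le D-L$.

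After the escape, the encoder catches up, starting from the last position that the decoder is guaranteed to know. Since $h<\log|\mathcal B|$, there is a constant $L_0$ such that, from every state, source strings of length $L_0$ have a $\mathcal B$-ary prefix code of expected length below $L_0$. The encoder uses these codes until fewer than $L_0$ symbols are waiting. Those symbols begin the next frame.

During this phase the lag has bounded increments and negative drift. The phase therefore has expected length $O(D)$, with exponential tails. The probability that it is still running after $v$ steps with lag above $t\ge D$ is at most $Ce^{-(v+t-D+L)/C}$. Summing over $v$ shows that the delay is $D$, for large $D$. If $|\mathcal B|>|\mathcal A|$, we use a fixed-length code of length below $L_0$, and the delay is strict.

Since $H(Y^n)/n\to h$, the redundancy is the long-run average of $\mathbb E[-\log Q(Y_i)]-h$. From every initial state, the expected total of this quantity over a frame is at most $NL\tilde R+O(D)$. The expected length of a frame is $(1+o(1))NL$. By optional stopping over the frames,
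$$R\le(1+o(1))\tilde R+O(1/N).$$

For $k\ge2$, apply Lemma 2(c) with arbitrarily small $\delta$. For $k=1$, let $c'\downarrow\pi$ and $\ell\to\infty$, so that $W/D\to h$. If all the cumulants agree, the construction applies with every finite $k$. Together with Theorems 2 and 3, this proves Theorem 1. ∎

## 6 The Best Memoryless Representation

In ICA the output distribution is ours to choose. Assume $h<\log|\mathcal B|$, and let $R(D)=\inf_QR(D,Q)$, over all distributions on $\mathcal B$. Let $k^*$ be the supremum of $k(Q)$ over the distributions with entropy $h$.

**Theorem 4.** *If $k^*<\infty$, then $cD^{-e_{k^*}}\le R(D)\le D^{-e_{k^*}+o(1)}$ for some $c>0$. Otherwise, $R(D)$ decays faster than every power of $D$.*

**Proof.** Suppose that $R(D,Q_D)=o(D^{-e_{k^*}})$ along a sequence of delays. By (5) and Theorem 2, which are uniform in $Q$, any limit point of the $Q_D$ shares its first $k^*+1$ cumulants with the source. This contradicts the definition of $k^*$.

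The upper bounds follow from Theorem 1, except when the required $Q$ has zeros and $k(Q)\ge2$. In that case $\sigma_Q=\sigma_X>0$, and we run Lemmas 2–4 on the support of $Q$. We measure the redundancy against the mixture of $Q$ with weight $1/N$ of the uniform law. This adds $O(\log D/N)$. ∎

### 6.1 The Binary Case

For a binary output there are two distributions of entropy $h$, and they differ by a relabeling. Let $\bar Q_n$ be the average of the first $n$ output marginals. Then
$$\tfrac1n\mathrm{KL}(P_{Y^n}\|Q^n)=\big(H(\bar Q_n)-\tfrac1nH(Y^n)\big)+\mathrm{KL}(\bar Q_n\|Q),$$
and both terms are nonnegative. If the redundancy $R$ is small, $\bar Q_n$ is thus eventually within $O(R)+o(1)$ of one of the two distributions, say $Q_0$. The redundancy with respect to $Q_0$ is then at most $R+O(R^2)$. This means that Theorem 1(b) gives the exact asymptotics of $R(D)$ whenever $\sigma_X\ne\sigma_{Q_0}$.

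For example, take the chain that illustrates Chapter 6 of Painsky (2016), with $P(0,0)=0.15$ and $P(1,0)=0.45$. Here $h\approx0.596$, $\sigma_X\approx0.322$ and $\sigma_{Q_0}\approx0.418$. So $D^2R(D)$ converges to approximately $0.0068$ nats.

## 7 Discussion

We determined how fast the dependence in a lossless sequential representation of a Markov source can vanish with the delay. The exponent depends only on the order of contact of two Rényi entropy curves.

Every exponent $e_k$ occurs in Theorem 1. At a positive distribution with at least $k+2$ distinct probabilities, the map $Q\mapsto(\kappa_1,\dots,\kappa_{k+1})$ has full rank, by a Vandermonde determinant. So every Markov source sufficiently near this memoryless source has a target with $k(Q)=k$.

Several questions remain open. For $k\ge2$, our bounds differ by a factor $D^{o(1)}$. We compare the output with a single distribution $Q$, and marginals that vary with time may match more cumulants. Finally, our transformation assumes a known source, and we have not made it computationally efficient.
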